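Claude

*Autonomous unpublished manuscript*

Research Note

# Versionspaces in sublinear working space, with a matching black-box lower bound

**Abstract**

An algorithm is given that lists the $\mathcal S$-set, and dually the $\mathcal G$-set, of a versionspace over any partially ordered language with complete, finitely branching operators. Let $n$ be the number of bounds that generalize $\mathcal S$, $b$ the maximal branching factor, and $N$ the total size of the intermediate $\mathcal S$-sets. Besides the read-only bounds and some indices, the algorithm stores $O(\sqrt n)$ descriptions, where the Iterative Versionspace algorithm of Sablon, De Raedt and Bruynooghe stores $O(nb)$. Up to factors polynomial in $b$ and the number of bounds, its time is at most $2^{O(\sqrt{n\log b\,\log(bN)})}$, at most $b^n$, and at most the earlier bound, which can reach $b^{2n}$. We also prove an unconditional lower bound for algorithms that use the language only through coverage tests and operator calls against the given bounds. If the intermediate sets have at most $M$ elements and $m$ bits of memory are available, with $(nb)^4\le m$ and $m(nb)^6\le M\le b^n$, the optimal time of such algorithms, for descriptions of $O(n\log b)$ bits and no other bounds, is $2^{\Theta(\log M+\sqrt{n\log b\,\log(M/m)})}$.

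*Keywords:* Concept learning; Versionspaces; Time–space trade-offs

## 1. Introduction

A versionspace is described by its set $\mathcal S$ of maximally specific and its set $\mathcal G$ of maximally general consistent descriptions. The Candidate Elimination algorithm (CE) [14] and the Description Identification algorithm (DI) [13] compute these sets breadth-first, and may need exponential memory to hold them [6].

Sablon, De Raedt and Bruynooghe [17] showed that linear memory suffices for arbitrary languages. Consider $\mathcal S$, with $n$ bounds that force generalization and branching factor $b$. Their Iterative Versionspace algorithm (ITVS) stores the bounds and a stack of $O(nb)$ descriptions [17, Theorem 12]. It recovers $\mathcal S$ in time essentially quadratic in the size $\bar s$ of its search tree [17, Corollary 15]. This tree can be exponential even when every set computed by CE has at most two elements (Section 5). It is therefore natural to ask how closely an algorithm with little memory can follow the total size $N$ of those sets.

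This note improves both the space and the time bound. In the following table, time is given up to factors polynomial in $b$ and the number of bounds. Both algorithms also keep the bounds themselves, and some indices.

| | working descriptions | time to list $\mathcal S$ |
|---|---|---|
| ITVS [17] | $O(nb)$ | $\bar s^{\,2}$, up to $b^{2n}$ |
| Theorems 8 and 9 | $O(\sqrt n)$ | $\min\{\bar s^{\,2},\ b^n,\ N\,4^{\sqrt{n\log b\,\log(4bN)}}\}$ |

For bounded $b$ and polynomial $N$, the time drops from exponential to $2^{O(\sqrt{n\log n})}$.

We then show that this exponent is optimal, up to a constant factor, among polynomial-space algorithms that access the language as CE, DI and ITVS do. The lower bound allows randomization and uses no complexity assumption. In the same model we determine the logarithm of the optimal time up to a constant factor for a wide range of memory sizes, from a fixed polynomial to within a polynomial factor of the memory of CE (Corollary 15).

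Section 2 fixes the terminology and Section 3 reviews earlier work. Section 4 describes the algorithm, Section 5 gives an example, and Section 6 analyzes the complexity. Section 7 proves the lower bound.

## 2. Terminology

We use the setting of [13, 17]. The language $\mathcal L$ is partially ordered by $\preccurlyeq$, with least element $\bot$ and greatest element $\top$. Logarithms are binary.

**Definition 1.** A description $c$ is *consistent* with a positive lowerbound $i$ if $i\preccurlyeq c$, and with a negative upperbound $i$ if $\neg(c\preccurlyeq i)$. These are the *s-bounds*. Dually, $c$ is consistent with a positive upperbound $i$ if $c\preccurlyeq i$, and with a negative lowerbound $i$ if $\neg(i\preccurlyeq c)$. These are the *g-bounds*. The sets $\mathcal S$ and $\mathcal G$ consist of the minimal and the maximal descriptions consistent with all bounds.

Consistency with an s-bound is preserved upwards, and consistency with a g-bound downwards. By duality it suffices to treat $\mathcal S$. The s-bounds are $i_1,\dots,i_n$, with $n\ge1$, and there are $n_g$ g-bounds.

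For an s-bound $i$, an operator lists the minimal descriptions above $x$ that are consistent with $i$. It is $\mathtt{lub}(x,i)$ for a positive lowerbound and $\mathtt{msg}(x,i)$ for a negative upperbound. As in [17], the operators are *complete*: every description above $x$ that is consistent with $i$ lies above a member of the list. Each list has a fixed order and at most $b$ members, where $b\ge2$. Thus $b$ is a maximum, whereas the branching factors of [17] are averages after pruning.

**Definition 2.** For $0\le j\le n$, let $V_j$ be the set of descriptions consistent with $i_1,\dots,i_j$ and with all g-bounds, and let $S_j=Min(V_j)$. The *width* is $\max_j|S_j|$, and $N=\sum_{j=0}^n|S_j|$.

So $\mathcal S=S_n$. However the two kinds of bounds are interleaved, $S_j$ is contained in the $\mathcal S$-set that CE or DI holds just after processing $i_j$. If $\bot\notin V_0$, then $\mathcal S$ is empty, so we assume $S_0=\{\bot\}$.

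**Definition 3.** For $x\in V_{j-1}$, the list $ch_j(x)$ of *children* of $x$ is the operator list for $x$ and $i_j$, without the members that violate a g-bound. Equivalently, it lists $Min\{y\in V_j\mid x\preccurlyeq y\}$. A *path* from level $a$ to level $j$ is a sequence $x_a,\dots,x_j$ with $x_a\in V_a$ and $x_k\in ch_k(x_{k-1})$ for $a<k\le j$. Unless stated otherwise, a path starts with $x_0=\bot$.

By completeness, if $x\in V_a$, $c\in V_j$, $a\le j$ and $x\preccurlyeq c$, some path from $x$ to level $j$ stays below $c$. It ends in $c$ if $c\in S_j$. There are at most $b^j$ paths from $\bot$ to level $j$. Hence $|S_j|\le b^j$, and every element of $V_j$ lies above an element of $S_j$.

**Definition 4.** A *step* is a coverage test $c\preccurlyeq c'$, a request for the $r$th member (if any) of the operator list of a description and a given bound, or the output of a description.

Time is the number of steps. The bookkeeping per step in our algorithms is polynomial. The notation $O^*$ hides a fixed polynomial in $n$, $n_g$ and $b$. The bounds are read-only and the output is write-only. As in [17], memory used inside an operator is not counted. An implementation that can only return whole lists needs $b$ further descriptions.

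## 3. Motivation and related work

The closest work is ITVS [17], which brings the depth-first outlook of Korf [11] to versionspaces. Sablon's thesis [16] reduces memory further by identifying redundant bounds. That saving is complementary to ours, which concerns the working memory.

Other representations avoid one or both boundary sets. Hirsh [7] replaces $\mathcal G$ by the negative examples. Hirsh, Mishra and Pitt [8] reduce most versionspace operations to the consistency problem. Smirnov et al. [18] unify boundary sets with instance-based boundary sets. Efficiency in these approaches depends on properties of the language, and their aim is to answer queries without listing $\mathcal S$ and $\mathcal G$.

In the lattice of subsets, listing a boundary set is hypergraph dualization. It has quasi-polynomial algorithms [5]; see [10, 19] for recent bounds. It also has depth-first polynomial-space algorithms [9, 15]. The latter test minimality locally, by deleting one element of a set at a time. No such test is available from the steps of Definition 4, and this is the difficulty we address. We know of no earlier polynomial-space algorithm for arbitrary languages whose time is subexponential in $n$ whenever $b$ is bounded and $N$ is polynomial.

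Several ingredients are borrowed. The stackless traversal is the reverse search of Avis and Fukuda [1]. Using only every $D$th level of a breadth-first search is an idea of Barnes et al. [2], who store those levels, whereas we regenerate them. The duplicate test in Section 4.2 comes from [17]. The lower bound combines the interval method of Borodin and Cook [3] with a recursion over layers, as in the pebbling trade-offs of Lengauer and Tarjan [12]. Enforcing dependencies by random secrets is familiar from cryptography [4]. Here those dependencies have to be built into a transitive order with small boundary sets and small branching.

## 4. Recursive versionspaces

### 4.1. Search by blocks

Fix a block length $D$ with $1\le D\le n$. Algorithm 1 has two mutually recursive procedures. The procedure `visit(a)` yields the elements of $S_a$ one at a time. For $c\in V_j$, the procedure `reduce(c,j)` returns an element of $S_j$ below $c$. It serves both as minimality test and as parent function.

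**Algorithm 1: Search by blocks**

```
procedure visit(a)
  x := ⊥; j := 0; r := 0
  loop
    if j = a then yield x
    if j < a and ch_{j+1}(x) has more than r members then
      y := member r+1 of ch_{j+1}(x)
      if reduce(y, j+1) = y and reduce(y, j) = x
        then x := y; j := j+1; r := 0
        else r := r+1
    else if j = 0 then stop
    else
      y := x; j := j−1; x := reduce(y, j)
      r := position of y in ch_{j+1}(x)
endproc

procedure reduce(c, j)
  if j = 0 then return ⊥
  a := D·(⌈j/D⌉ − 1)
  for each x yielded by visit(a) do
    for each path from x at level a to level j do
      z := the end of the path
      if z ≼ c then c := z
  return c
endproc
```

The inner loop of `reduce` may run through $b^D$ paths, but makes no recursive call. Recursive calls are made only for minimal descriptions and their children, and each one descends by a whole block.

**Lemma 5.** *For $0\le j\le n$ and $c\in V_j$, `reduce(c,j)` returns an element $\rho_j(c)\in S_j$ with $\rho_j(c)\preccurlyeq c$. Moreover, `visit(j)` yields each element of $S_j$ exactly once, and nothing else.*

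*Proof.* We use induction on $j$, the case $j=0$ being clear. Let $j\ge1$. In `reduce` we have $a<j$, so $x$ runs through $S_a$. Every $z$ belongs to $V_j$. Every $s\in S_j$ occurs as some $z$, because it lies above an element of $S_a$.

The value of $c$ only decreases, and its final value $c^*$ is in $V_j$. Choose $s\in S_j$ with $s\preccurlyeq c^*$. When $s$ occurred, the current value was above $c^*$, so it was replaced by $s$. Hence $c^*\preccurlyeq s$, and $c^*=s$.

It follows that, for $k\le j$, an element $y\in V_k$ is in $S_k$ exactly when $\rho_k(y)=y$. For $1\le k\le j$ and $y\in S_k$, let the parent of $(y,k)$ be $(\rho_{k-1}(y),k-1)$. This is well defined, since the procedures are deterministic. As $y$ is minimal in $V_k$, it belongs to $ch_k(\rho_{k-1}(y))$. So the pairs $(y,k)$ with $y\in S_k$ and $k\le j$ form a tree with root $(\bot,0)$. The test in `visit` accepts precisely the edges of this tree. Its last branch returns to the parent and resumes after the child just completed. Thus `visit(j)` traverses the tree depth-first. ∎

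### 4.2. Direct scan

A second method is better when $N$ is large. Call a path $x_0,\dots,x_j$ *kept* if, for every $1\le k\le j$, no member of $ch_k(x_{k-1})$ listed after $x_k$ is $\preccurlyeq x_j$. Let $\bar s$ be the number of kept paths of all lengths.

Kept paths form the search tree of ITVS when the g-bounds are given first. (ITVS compares only with alternatives that passed its test, but a g-consistent alternative that failed lies above one on the stack.) So $\bar s$ is the size of the specific to general search space in [17].

We need three facts.

1. Prefixes of kept paths are kept.
2. Two kept paths with the same length and end coincide. Otherwise the later child at their first divergence would lie below that end.
3. Every $s\in S_n$ ends a kept path: always take the last child below $s$.

**Algorithm 2: Direct scan**

```
for each kept path to level n, depth-first, with end y do
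  for each kept path P whose end is ≼ y, depth-first, do
    extend P to level n, always taking the first child ≼ y
    if the extension does not end in y then reject y and leave this loop
  if y was not rejected then output y
```

**Lemma 6.** *Algorithm 2 lists $\mathcal S$ without repetition in time $O^*(\min\{\bar s^{\,2},b^n\})$.*

*Proof.* If $y$ is minimal, every extension ends in $y$. Otherwise some $s\in S_n$ is strictly below $y$, and $y$ is rejected at the latest at the kept path of $s$. Facts 2 and 3 now give correctness.

Both loops traverse prefix-closed sets of at most $\bar s$ paths, at polynomial cost per path. This gives the first bound.

For the second, let $\mu(y)$ count all paths to level $n$ that end in $y$. Every path examined by the inner loop, except possibly the last, is a prefix of one of them. So this loop examines at most $(n+1)\mu(y)+1$ paths. The values of $y$ are distinct, and $\sum_y\mu(y)\le b^n$. The outer loop examines at most $2b^n$ paths. ∎

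### 4.3. The combined algorithm

The best block length depends on $N$, which is unknown. The *Recursive Versionspace algorithm* (RVS) therefore uses step budgets $1,2,4,\dots$. For each budget it tries Algorithm 2, and `visit(n)` for every integer $D$ with $\sqrt n\le D\le n$, with the output suppressed. The first method that finishes is run again with output. RVS is thus at most a factor $O(n)$ slower than the best of these methods.

## 5. Example

We first describe a way to build languages, which is also used in Section 7.

Let $P$ be a finite poset with least element $o$ and a monotone map $lev:P\to\{0,\dots,n-1\}$ with $lev(o)=0$. For $lev(x)<n-1$, the *successors* of $x$ are the minimal elements of $\{y\mid x\preccurlyeq y,\ lev(y)>lev(x)\}$, in a fixed order. We assume there is at least one. Let $\mathcal L(P)$ consist of the pairs
$$(x,A),\qquad x\in P,\quad A\subseteq\{1,\dots,n\},\quad |A|\le lev(x)+1,$$
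ordered componentwise, together with a new top element. The bounds are the positive lowerbounds $i_j=(o,\{j\})$.

**Lemma 7.** *If every element has at most $b$ successors, every list $\mathtt{lub}(c,i_j)$ has at most $b$ members. For $j\ge1$, the set $S_j$ consists of the pairs $(y,\{1,\dots,j\})$ with $y$ minimal subject to $lev(y)\ge j-1$.*

*Proof.* If $(x,A\cup\{j\})$ is in the language, it is the only member of $\mathtt{lub}((x,A),i_j)$. Otherwise $j\notin A$ and $|A|=lev(x)+1$. The members are then the pairs $(y,A\cup\{j\})$ with $y$ a successor of $x$, which we list in successor order. The last claim follows because $(y,A)\in V_j$ exactly when $\{1,\dots,j\}\subseteq A$. ∎

Now let $n\ge3$. Above $o$, take a chain $a_1\prec\dots\prec a_{n-1}$ with $lev(a_p)=p$. Take also elements $t_u$ of level $|u|+1$, for the binary strings $u$ of length at most $n-2$, ordered by prefix. Put $a_p\prec t_u$ when $u$ is nonempty and $p\le|u|+1$.

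The successors of $o$ are $a_1,t_\varepsilon$, in this order. The successor of $a_p$ is $a_{p+1}$, and those of $t_u$ are $t_{u0},t_{u1}$. So $b=2$. The set $S_2$ has two elements and every other $S_j$ has one, so $N=n+2$.

All paths through $t_\varepsilon$ are kept, because the elements showing them to be non-minimal lie in an earlier branch. Hence $\bar s\ge2^{n-2}$, and ITVS needs exponential time to exhaust its search space, while CE needs linear time. The linear factor between ITVS and CE in [17] thus compares worst-case bounds, and does not hold instance by instance. On this instance RVS takes time $2^{O(\sqrt{n\log n})}$, by Theorem 9.

## 6. Complexity analysis

**Theorem 8.** *Besides the bounds, RVS stores $O(\sqrt n)$ descriptions and $O(n\log b+\log(n_g+2))$ bits.*

*Proof.* A path is represented by its starting element and the positions of the children chosen. This takes $O(n\log b)$ bits, and any element of the path, or any sibling of such an element, can be recomputed with $O(1)$ descriptions. Algorithm 2 holds a constant number of paths.

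In Algorithm 1, the value $\lceil j/D\rceil$ decreases between nested calls of `reduce`. The recursion depth is therefore $O(n/D)=O(\sqrt n)$. Each active call holds $O(1)$ descriptions and $O(\log(nb))$ bits. The loop over paths contains no recursive call, so only one such loop is active at a time. The same holds for the loop that checks g-bounds. Finally, the budget is $O^*(b^n)$ by Lemma 6, so the step counter fits in the stated number of bits. ∎

**Theorem 9.** *RVS lists $\mathcal S$ without repetition in time*
$$O^*\Big(\min\big\{\bar s^{\,2},\ b^n,\ N\,4^{Y}\big\}\Big),\qquad Y=\sqrt{n\log b\,\log(4bN)}.$$

*Proof.* Lemmas 5 and 6 give correctness and the first two bounds.

For each node of its tree, `visit` calls `reduce` at most twice per child, and once to return to the parent. This gives at most $3bN$ calls. Let $E=O^*(b^D)$ bound the nonrecursive cost of treating one node, including the loop over the paths that start there. Let $R_k$ be the largest cost of `reduce(c,j)` with $\lceil j/D\rceil\le k$. Then
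$$R_1\le E,\qquad R_k\le 3bN\,R_{k-1}+NE.$$
By induction, $R_k\le E(4bN)^{k-1}$. So `visit(n)` costs at most
$$E\,(4bN)^{\lceil n/D\rceil}.\tag{1}$$

Take $D=\min\{n,\lceil Y/\log b\rceil\}$. Since $4bN\ge b$, we have $D\ge\sqrt n$, so RVS tries this value. Also $b^D\le b\,2^Y$. If $D=n$, the second factor of (1) is $4bN$. Otherwise $(n/D)\log(4bN)\le Y$, and that factor is at most $4bN\,2^Y$. In both cases (1) is $O^*(N4^Y)$. ∎

Since $N\le2b^n$, we have $\log N=O(Y)$, and so $N4^Y=2^{O(Y)}$.

**Corollary 10.** *Suppose the downward operators are also complete and finitely branching. Then $\mathcal S$ and $\mathcal G$ can be listed, convergence detected, and a description classified as in [17, Definition 7], with $n+n_g+O(\sqrt n+\sqrt{n_g})$ stored descriptions in total. The time is the bound of Theorem 9 plus its dual.*

*Proof.* Run RVS and its dual. For convergence, retain the first output of each and note whether there is a second. For classification, compare each output with the given description as it appears. ∎

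RVS keeps nothing but the bounds between runs, so it is restarted when a new bound arrives. If more memory is available, it can be used as follows.

**Theorem 11.** *Suppose the width is at most $M$, and let $1\le q\le M\le b^n$. Then $\mathcal S$ can be listed with $O(qbn^2)$ working descriptions and indices, in time*
$$O^*\big(M^3\,4^{Z}\big),\qquad Z=\sqrt{n\log b\,\log(5nM/q)}.$$
*Each index has $O(n\log b+\log(n_g+2))$ bits.*

*Proof.* Let `reduce` treat up to $qb$ descriptions in one pass, comparing each $z$ with all of them. Let `visit(a)` keep one buffer per level, starting with $\bot$ at level 0. It repeatedly removes $q$ elements from the deepest buffer holding at least $q$. If there is no such buffer, it empties the shallowest nonempty one. Elements removed at level $a$ are yielded. For a batch removed at a lower level, two calls of `reduce` perform the acceptance test of Algorithm 1 on all its children, and the accepted children enter the next buffer.

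The order in which `visit(a)` yields is fixed, so $\rho_j(c)$ does not depend on the other members of a batch. The tree argument of Lemma 5 therefore still gives correctness. A buffer receives elements only when it holds fewer than $q$, so it always holds fewer than $q(b+1)$. There are $O(n)$ buffers in each of $O(n)$ active calls.

A batch of fewer than $q$ elements is taken only when all shallower buffers are empty, hence at most once per level. So `visit` makes at most $2n\lceil M/q\rceil\le4nM/q$ calls of `reduce`. The nonrecursive cost of a call is at most $E'=O^*(M^2b^D)$. The recurrence is now $R_k\le(4nM/q)R_{k-1}+E'$, and the total cost is at most $E'(5nM/q)^{\lceil n/D\rceil}$. Taking $D=\min\{n,\lceil Z/\log b\rceil\}$ gives the claim as in Theorem 9. Doubling budgets over all $D\le n$ removes the need to know $M$. ∎

## 7. A lower bound

In this section descriptions are bit strings, and the language is accessible only through the steps of Definition 4. A step applied to a string outside the language is answered by "undefined".

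**Definition 12.** An *algorithm with $m$ bits* has at most $2^m$ states. Its next step is any function of its state, the time, the bounds and its random choices. Its next state is any function of these and the answer. Descriptions that it stores are part of the state.

**Theorem 13.** *Let $n,b\ge2$, $m\ge1$ and $m(nb)^6\le M\le b^n$. Consider the instances with $n$ positive lowerbounds, no other bounds, branching at most $b$, width at most $M$, and descriptions of $O(n\log b)$ bits. Suppose that on each of them an algorithm with $m$ bits lists $\mathcal S$ within $T$ steps with probability at least $2/3$. Then*
$$T\ge\max\{\sqrt M,\ 2^{X/128}\},\qquad X=\sqrt{n\log b\,\log(M/m)}.$$

The hard language consists of stages. Each stage hides $K$ keys in a large tree. A wrong branch is non-minimal, but to see this early one must hold a particular key of the preceding stage. An algorithm that cannot store the keys has to find them repeatedly.

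### 7.1. The language

Fix integers $h,\ell\ge1$, and put $\Sigma=\{1,\dots,b\}$, $K=b^h$ and $H=h+2\ell$. For every stage $k\ge0$ and every *label* $v\in\Sigma^h$ there is a *key*
$$w_{k,v}=v\,\alpha\,\beta\in\Sigma^H,$$
where $\alpha,\beta\in\Sigma^\ell$ are its two *passwords*. In stage 0 all passwords are $1^\ell$. In the other stages each password also has a *guard*, which is a label. These passwords and guards are chosen independently and uniformly at random.

A string $u$ of length at most $H$ is *right* in stage $k$ if it is a prefix of a key of that stage, and *wrong* otherwise. A wrong string begins with a label $v$ and first differs from $w_{k,v}$ inside one of the two passwords. For $k\ge1$, the guard of that password is called the guard of $u$. Extensions of a wrong string are wrong and have the same guard.

The poset $P$ has two kinds of elements:

- $t(k,u)$, of level $k(H+1)+|u|$, for $|u|\le H$, where $u$ must be right if $k=0$;
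- $e(k,v,p)$, of level $k(H+1)+p$, for $k\ge1$, $v\in\Sigma^h$ and $0\le p\le H$.

Only elements of level at most $n-1$ are included. The order is as follows.

- (a) $t(k,u)\preccurlyeq t(k',u')$ iff $k<k'$, or $k=k'$ and $u$ is a prefix of $u'$.
- (b) $t(k,u)\preccurlyeq e(k',v,p)$ iff $k<k'-1$, or $k=k'-1$ and $u$ is a prefix of $w_{k,v}$.
- (c) $e(k,v,p)\preccurlyeq t(k',u)$ iff $k<k'$, or $k=k'$, $p\le|u|$, and $u$ is wrong in stage $k$ with guard $v$.
- (d) $e(k,v,p)\preccurlyeq e(k',v',p')$ iff $k<k'-1$, or $(k,v)=(k',v')$ and $p\le p'$.

To see that this is a partial order, give $t(k,\cdot)$ rank $2k$ and $e(k,\cdot,\cdot)$ rank $2k-1$. The relation never lowers the rank, is a partial order within each rank, and always holds when the rank rises by three or more. It remains to check transitivity for $x\preccurlyeq y\preccurlyeq z$ with a total rise of one or two.

For a rise of one, the conditions in (b) and (c) survive lowering the left element or raising the right element within its rank. For a rise of two from a $t$-element, (a) applies. A rise of two from an $e$-element cannot occur: (d) excludes it in a single move, and two moves would pass through a string that is both wrong and right.

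The level is monotone, and $t(0,\varepsilon)$ is the least element. From (a)–(d), the successors are:

| element | successors |
|---|---|
| $t(k,u)$ with $u$ shorter than $H$ | the existing $t(k,u\sigma)$, in the order of $\sigma\in\Sigma$ |
| $t(k,u)$ with $u$ of length $H$ | $t(k+1,\varepsilon)$, followed by $e(k+1,v,0)$ if $u=w_{k,v}$ |
| $e(k,v,p)$ with $p<H$ | $e(k,v,p+1)$ |
| $e(k,v,H)$ | $t(k+1,\varepsilon)$ |

There are at most $b$ successors, each exactly one level higher. So every element of level at least $j$ lies above an element of level $j$. Within a level, the only strict relations are those of (c), and every wrong $t$-element lies above an $e$-element. The minimal elements of level at least $j$ are therefore the right $t$-elements and the $e$-elements of level $j$. By Lemma 7, $\mathcal L(P)$ has branching at most $b$ and width at most $2K$.

We encode $t(k,u)$ by $(\mathtt t,k,u)$, and $e(k,v,p)$ by $(\mathtt e,k,w_{k-1,v},p)$. Writing down an $e$-element thus requires a key of the preceding stage. Descriptions have $O(n\log b)$ bits, and the encodings of the bounds do not depend on the random choices.

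A step *touches* the key $w_{k,v}$ if one of its arguments, or the description it outputs, has first component $(\mathtt t,k,w_{k,v})$ or $(\mathtt e,k+1,w_{k,v},p)$. A step touches at most two keys.

### 7.2. One stage

**Lemma 14.** *Let $k\ge1$, let $\tau$ be an integer with $1\le\tau\le K$, and put $Q=\lfloor\sqrt{\tau K}/5\rfloor$. Fix a deterministic adaptive procedure with at most $T\le b^\ell/16$ steps. The probability that some initial part of its run touches at least $2\tau$ keys of stage $k$, but at most $Q$ keys of stage $k-1$, is at most $2^{1-\tau}$.*

*Proof.* Condition on all passwords and guards outside stage $k$. We expose stage $k$ by two operations.

- *Opening* a label $v$ tells which passwords of stage $k$ have guard $v$, and *reveals* their values.
- A *guess* asks whether a specified password of stage $k$ equals a specified string.

Before each step, open every unopened label $v$ for which the step touches $w_{k-1,v}$. Then consider each argument or output with first component $(\mathtt t,k,u)$ or $(\mathtt e,k+1,u,p)$. Submit each complete password field of $u$ as a guess for the corresponding password of the label that begins $u$. This makes at most four guesses per step. Stop before any step that would bring the number of opened labels above $Q$.

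The exposed information determines the answer to the step. Indeed, only three kinds of question depend on stage $k$.

1. Is $(\mathtt e,k+1,u,p)$ a valid encoding? The guesses decide whether $u$ is a key.
2. Does $t(k,u)$, with $|u|=H$, have a second successor? This again asks whether $u$ is a key, and the encoding of that successor is determined by $u$.
3. Is $e(k,v,p)\preccurlyeq t(k,u)$? Here $v$ has been opened. Apart from $p\le|u|$, the relation requires one of two conditions on the key whose label begins $u$. Either its first password has guard $v$ and $u$ departs from it, or $u$ matches its first password, its second has guard $v$, and $u$ departs from the second. The opening and the guesses decide both conditions.

Every answer to an opening or a guess is a conjunction of constraints on individual random variables. So, given the history, these variables remain independent. The guard of an unrevealed password is uniform over the unopened labels. A password that is neither revealed nor correctly guessed is uniform over the strings not yet tried for it.

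Call a correct guess of such a password *lucky*. Each of the at most $4T$ guesses is lucky with conditional probability at most $1/(b^\ell-4T)\le4/(3b^\ell)$. The probability of at least $\tau$ lucky guesses is therefore at most
$$\Big(4T\cdot\frac{4}{3b^\ell}\Big)^\tau\le3^{-\tau}.$$

Next fix $\tau$ labels of stage $k$, and assign to each of their $2\tau$ passwords a number in $\{1,\dots,Q\}$. At least $K/2$ labels are always unopened. So the probability that each of these passwords is revealed by the opening with its number is at most $(2/K)^{2\tau}$. The probability that at least $\tau$ keys have both passwords revealed is thus at most
$$\binom K\tau\Big(\frac{2Q}{K}\Big)^{2\tau}\le\Big(\frac{12Q^2}{\tau K}\Big)^\tau\le2^{-\tau}.$$

When a key of stage $k$ is touched, both its passwords are guessed correctly. So both have been revealed, or one has had a lucky guess. Touching $2\tau$ keys therefore implies one of the two events just bounded. ∎

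### 7.3. Proof of Theorem 13

*Parameters.* Write $B=\log b$ and $\Delta=\log(M/m)$. Then $X^2=nB\Delta$ and $B\le\Delta\le\log M$. Let $h$ be maximal with $2b^h\le M$. Then $1\le h\le n-1$, the width is at most $M$, and $K\ge M/(2b)\ge\sqrt M$.

With $\ell=n$ only stage 0 is present and $|\mathcal S|=K$. Hence $T\ge\sqrt M$. This proves the theorem if $X<64\log M$.

So assume $X\ge64\log M$. Then $nB/X=X/\Delta\ge64$ and $n\ge4096$. Take $\ell=\lceil X/B\rceil$. We have $h\le\ell\le2X/B$, so $H+1\le8X/B$. Level $n-1$ lies in stage $\kappa+1$, where
$$\kappa=\Big\lfloor\frac{n-1}{H+1}\Big\rfloor-1\ \ge\ \frac{nB}{16X}-2\ \ge\ \frac{X}{32\Delta}.$$

If $T>b^\ell/16$, then $T>2^{X-4}\ge2^{X/128}$ and we are done. Otherwise put $\tau=m+\lceil\log(\kappa T)\rceil+2$. Then
$$\tau\le m+\log n+2X\le m+nb\le2mnb.$$
Since $2^{\Delta/2}\ge(nb)^3\ge3600\,nb^2$, we obtain
$$\frac K\tau\ge\frac{2^\Delta}{4nb^2}\ge900\cdot2^{\Delta/2}.$$
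In particular $K\ge2\tau$, and the number $\lambda=\sqrt{K/\tau}/30$ satisfies $\lambda\ge2^{\Delta/4}\ge1$. Let $Q$ be as in Lemma 14.

*Choice of an instance.* By averaging, fix the random choices of the algorithm so that it succeeds with probability at least $2/3$ over our random language. Each pair of a starting time and a state defines a deterministic procedure, independently of the language. Apply Lemma 14 to all these procedures and all $1\le k\le\kappa$. The exceptional events have total probability at most $\kappa T\,2^m\,2^{1-\tau}\le1/2$. So there is a language on which the algorithm succeeds and its run has the following property:

> For $1\le k\le\kappa$, every interval of steps that touches at least $2\tau$ keys of stage $k$ touches more than $Q$ keys of stage $k-1$.

*Recursion.* We claim that, for $0\le k\le\kappa$, an interval touching at least $2\tau$ keys of stage $k$ has at least $\lambda^k$ steps. This is clear for $k=0$.

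For $k\ge1$, the interval touches more than $\sqrt{\tau K}/5$ keys of stage $k-1$. Cut it from the left into pieces, ending each piece as soon as it has touched at least $2\tau$ distinct keys of stage $k-1$. Each complete piece, and the remainder, touches at most $2\tau+1\le3\tau$ such keys. The number of complete pieces is therefore at least
$$\frac{\sqrt{\tau K}}{15\tau}-1=2\lambda-1\ge\lambda.$$
Each has at least $\lambda^{k-1}$ steps by induction, which proves the claim.

For every label, $\mathcal S$ contains a description whose first component is an $e$-element of stage $\kappa+1$ with that label. The output therefore touches all $K\ge2\tau$ keys of stage $\kappa$. Hence
$$T\ge\lambda^\kappa\ge2^{\Delta\kappa/4}\ge2^{X/128}.\qquad∎$$

### 7.4. Consequences

**Corollary 15.** *Let $n$ be sufficiently large, $(nb)^4\le m$ and $m(nb)^6\le M\le b^n$. Consider instances with $n$ s-bounds, no g-bounds, branching at most $b$, width at most $M$, and descriptions of $O(n\log b)$ bits. The least worst-case number $T$ of steps in which an algorithm with $m$ bits lists $\mathcal S$ satisfies*
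$$\log T=\Theta\Big(\log M+\sqrt{n\log b\,\log(M/m)}\Big).$$

*Proof.* The lower bound is Theorem 13. The algorithm of Theorem 11 uses at most $Cq(nb)^3$ bits, for a constant $C$. Take $q=\lfloor m/(C(nb)^3)\rfloor$. For large $n$ we have $q\ge1$ and $5nM/q\le(M/m)^2$. The factors hidden by $O^*$ are polynomial in $M$. ∎

Theorem 13 also applies directly to the bound for RVS. If $(nb)^{12}\le M\le b^n$ and $m\le\sqrt M$, then $\log(M/m)=\Omega(\log(4bN))$, because $N\le(n+1)M$. So the exponent $Y$ of Theorem 9 is optimal up to a constant factor, even against algorithms with $\sqrt M$ bits.

In particular, take $b=2$, any polynomial memory bound $m$, and $M=m(2n)^6$. CE runs in polynomial time on the instances of Theorem 13, while every algorithm with $m$ bits needs $2^{\Omega(\sqrt{n\log n})}$ steps on some of them. No polynomial-space algorithm in this model is polynomially related to CE on every instance.

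The restriction to the steps of Definition 4 matters. Theorem 13 does not cover algorithms that exploit the syntax of a particular language. Nor does it cover calls whose second argument is not a given bound, such as the call $\mathtt{mgs}(c,c)$ in the notation of [17], which returns the lower covers of $c$.

## 8. Conclusion

For any language with complete, finitely branching operators, a boundary set can be listed with $O(\sqrt n)$ working descriptions in addition to the stored bounds and some indices. Up to polynomial factors, the time never exceeds the bound for ITVS, and its worst case falls from $b^{2n}$ to $b^n$. For bounded branching it is subexponential whenever the intermediate boundary sets have subexponential size. With black-box access of the kind used by CE, DI and ITVS, and in the range of Corollary 15, the trade-off between time and memory is determined up to a constant factor in the exponent. The value of that constant remains open.
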